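# A constant-factor approximation for survivable connected facility location with buy-at-bulk edge costs in metric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider buy-at-bulk Connected Facility Location in networks that must survive failures. Every client needs $r$ vertex-disjoint access paths to $r$ distinct open facilities, and every two open facilities need $r$ internally vertex-disjoint paths in the core. Access capacity is bought from any number of cable types and shared between clients. For complete graphs with metric lengths and a common requirement $r$, we give a randomized polynomial-time algorithm whose expected approximation ratio is a (large) absolute constant. It does not depend on $r$, on the cable types, or on the price of the core. The access network consists of $r$ vertex-disjoint forests, and each client is attached to all of them. These forests come from a colouring of the vertices that places different colours near every point, among all vertices and among the open facilities simultaneously.

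## 1 Introduction

We study a survivable version of the *Connected Facility Location problem with buy-at-bulk edge costs* (buy-at-bulk ConFL) of Bley, Hashemi and Rezapour [1]. In their model, access trees bring the clients' demand to open facilities, and a core tree joins these facilities. Economies of scale concentrate traffic on few links, so one failure can disconnect a large part of the network. Operators therefore attach clients to several facilities along disjoint routes and build redundant cores. We ask whether the problem still has a constant-factor approximation when all its layers are protected in this way.

In *survivable buy-at-bulk ConFL*, the input is a complete graph $G=(V,E)$ with lengths $c_e\in\mathbb Z_{\ge0}$ that satisfy the triangle inequality. There are facilities $F\subseteq V$ with opening costs $f_i\ge0$ and a nonempty set of clients $D\subseteq V$ with demands $d_j\in\mathbb Z_{>0}$. There are $K$ cable types, where type $k$ has capacity $u_k>0$ and costs $\sigma_k\ge 0$ per unit length. Finally, we are given a core price $M\ge0$ and an integer $r$ with $1\le r\le|F|$ and $r<|V|$. A solution consists of:

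- a set $I\subseteq F$ of open facilities;
- for each client $j$, a set of $r$ paths from $j$ to distinct facilities of $I$ that share no vertex except $j$ (one path may be trivial if $j\in I$);
- cables on each edge, whose total capacity covers the total demand of the clients using that edge;
- a core $H\subseteq E$ with $r$ internally vertex-disjoint paths between every two facilities of $I$.

We minimize the sum of the opening costs, the cable costs and $M\sum_{e\in H}c_e$.

Our main result, Theorem 14, is a randomized constant-factor approximation for this problem. To our knowledge, none was known even for $r=2$. The constant is absolute, but we make no attempt to keep it small.

The case $r=1$ is *buy-at-bulk ConFL*. The first constant factor was obtained in [1], assuming that the core costs more than twice the largest cable. Bley and Rezapour [2] gave further combinatorial algorithms, and Friggstad et al. [3] proved a constant integrality gap. Without the core, that is, for $M=0$, the $O(K)$-approximation of Ravi and Sinha [4] was recently improved to a constant by Zhao and Xiao [5]. Integer programs for ConFL with a survivable core were studied in [6].

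The unprotected *single-sink buy-at-bulk problem* has several constant-factor approximations [7,8,9]. Antonakopoulos et al. [10] introduced its protected version. In general graphs they obtained a constant factor for two paths, one cable type and prescribed sinks. For two paths and a fixed number of cable types, Chekuri and Korula [11] gave a polylogarithmic factor; see [12] for more recent work. A ratio independent of $r$ should not be expected in general graphs, where rooted $r$-vertex-connectivity is already hard to approximate within $r^{\varepsilon}$ for some $\varepsilon>0$ [13]. In complete metric graphs, constant factors are known for $r$-vertex-connecting a given terminal set, by Cheriyan and Vetta [14], and for rent-or-buy with edge-disjoint paths [15]. None of these results selects facilities.

With linear access costs and $M=0$, our problem is *fault-tolerant facility location* with uniform requirements, for which small constant factors are known [16]. There, disjointness is automatic because clients use direct edges.

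Our algorithm colours the vertices with $r$ colours and builds an unprotected access network within each colour. Two new facts make this affordable. Theorem 7 shows that one colouring can supply each client with nearby relay vertices and nearby facilities of all colours. Lemma 12 is a lower bound on any network with $r$ disjoint paths, and it pays for all $r$ colours together.

We also use several existing ideas. Parallel tracks, paid for by the shortest edges at each terminal, appear in [14]. Placing every colour near every point is studied, with a bottleneck objective, as resource replication [17]. Our clustering and pairing of centres follow work on $k$-median [18,19]. The replacement of cable costs by penalties, read off from spanning trees of random samples, is due to Zhao and Xiao [5], who build on [8,9]. Lemma 12 extends their bound from one path to $r$ paths.

Section 2 treats an auxiliary problem with direct connections and a tree as its core. Section 3 reduces survivable buy-at-bulk ConFL to that problem.

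## 2 Approximating fault-tolerant ConFL with penalties

Let $c(v,P)$ be the distance from $v$ to a set $P$, with $c(v,\emptyset)=\infty$. Let $B(v,t)$ be the closed ball of radius $t$ around $v$, and let $\delta(X)$ be the set of edges leaving $X$. We write $y(X)=\sum_{i\in X}y_i$, and likewise for other vectors. For $P\subseteq V$ and $\tau\in[0,\infty]$, define

$$\Delta_P(v,t)=\max\{0,\;r-|P\cap B(v,t)|\},\qquad \Lambda_P(v,\tau)=\int_0^\tau\Delta_P(v,t)\,dt .$$

If $|P|\ge r$, then $\Lambda_P(v,\tau)$ is the sum of $\min\{\tau,c(v,p)\}$ over the $r$ points $p\in P$ nearest to $v$.

In *fault-tolerant ConFL with penalties*, we are given opening costs $f'_i\ge 0$, a price $\mu\ge0$, and a list of requests $(v,w,\tau)$ with $v\in V$ and $w\ge0$. We seek a set $I\subseteq F$ with $|I|\ge r$ and a tree $S$ containing $I$ that minimize

$$f'(I)+\mu\,c(S)+\Psi(I),\qquad\text{where}\quad \Psi(I)=\sum_{(v,w,\tau)}w\,\Lambda_I(v,\tau).$$

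We guess a facility $i_0$ of an optimal solution and the largest distance $R$ from $i_0$ to a facility of that solution. This means that we try all choices and keep the best result. Facilities farther than $R$ from $i_0$ are discarded. We then use the following relaxation:

$$\begin{aligned}
\min\quad&\sum_i f'_iy_i+\mu\sum_e c_ez_e+\sum_{(v,w,\tau)}w\sum_i\min\{\tau,c(v,i)\}\,x_{vi}\\
\text{s.t.}\quad&x_v(F)=r,\qquad 0\le x_{vi}\le y_i\le1 &&(v\in V,\ i\in F),\\
&z(\delta(X))\ge y_i &&(X\subseteq V\setminus\{i_0\},\ i\in X\cap F),\\
&z(\delta(X))\ge x_v(X)/r &&(X\subseteq V\setminus\{i_0\},\ v\in V),\\
&z\ge0 .
\end{aligned}$$

Both families of cut constraints can be separated by minimum cut computations. For the correct guess, both the LP value and $\mu R$ are at most the optimum. We put $Z=\sum_ec_ez_e$.

We need two known results about a rational edge vector $z\ge0$ in an undirected graph.

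**(A)** If every cut separating two given terminals has $z$-value at least 1, then a Steiner tree of length at most $2\sum_e c_ez_e$ can be found in polynomial time [20].

**(B)** In polynomial time one can find a distribution over polynomially many trees containing $i_0$, with expected length at most $2\sum_e c_ez_e$, with the following property. Each vertex $v$ appears with probability at least $\min\{1,\kappa_v\}$, where $\kappa_v$ is the minimum $z$-value of an $i_0$–$v$ cut. This is the arborescence packing theorem of [21], in the weighted form of [22], applied to the bidirected graph.

The following *clustering* is used in both sections. Given radii $h_v\ge0$, scan the vertices by nondecreasing radius. Make $v$ a *centre* if its distance to every earlier centre exceeds $4h_v$. Then every $v$ has a centre within distance $4h_v$, and distinct centres satisfy $c(q,q')>4\max\{h_q,h_{q'}\}$.

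For a centre $q$, let $n(q)$ be a nearest other centre and let $L_q=c(q,n(q))$. Put $L_q=\infty$ if $q$ is the only centre. The *zone* of $q$ is $B(q,L_q/4)$. The zones are disjoint, the zone of $q$ contains $B(q,h_q)$, and $L_{n(q)}\le L_q$.

**Algorithm 1**

---

1. Guess $i_0$ and $R$, and compute an optimal LP solution $(x,y,z)$.
2. Let $h_v$ be the least radius with $x_v(B(v,h_v))\ge r/2$. Compute the clustering. Buy a tour through the centres (Lemma 2) and an edge from $i_0$ to its nearest centre.
3. Call a facility *large* if $y_i\ge1/4$, and *small* otherwise. Open all large facilities and connect them to $i_0$ by applying (A) to $4z$.
4. For each centre $q$, divide the small facilities of its zone into *rings*. The ring of radius 0 contains those at distance 0 from $q$. For $\rho=1,2,4,\dots$, the ring of radius $\rho$ contains those at distance in $(\rho/2,\rho]$. Ignore empty rings.
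5. Scan the rings of each centre outwards. Whenever the scanned rings not yet in a block have total $y$-value at least $1/2$, declare their union a *block*.
6. In each block $A$, open $\lceil y(A)\rceil$ facilities and connect them to the centre (Lemma 4).
7. Output the set $I$ of open facilities and a spanning tree $S$ of the bought edges.

---

**Lemma 1.** *For all $v\in V$ and $t\ge0$, we have $\Delta_I(v,29t)\le2\,(r-x_v(B(v,t)))$. Consequently $|I|\ge r$, and $\Psi(I)$ is at most 58 times the last term of the LP objective.*

*Proof.* We first show that every centre $q$ and every $\rho\ge0$ satisfy

$$\Delta_I(q,5\rho)\le2\max\{0,\;r-y(B(q,\rho))\}.\tag{1}$$

Suppose that $\rho\le L_q/4$. The rings of $q$ that meet $B(q,\rho)$ form an initial part of the scan, and they lie in $B(q,2\rho)$. The blocks completed during this part cover all but less than $1/2$ of its $y$-value. All large facilities are open, so $|I\cap B(q,2\rho)|>y(B(q,\rho))-1/2$. If the integer $\Delta=\Delta_I(q,2\rho)$ is positive, it follows that $r-y(B(q,\rho))>\Delta-1/2\ge\Delta/2$. This gives (1).

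Suppose that $\rho>L_q/4$. The same count, over all rings of a zone, shows that each zone contains more than $(r-1)/2$ open facilities, and hence at least $r/2$. The zones of $q$ and $n(q)$ are disjoint and lie in $B(q,5L_q/4)$. Thus $\Delta_I(q,5\rho)=0$.

Now consider any $v$. If $t<h_v$, the right-hand side of the claim exceeds $r$. Otherwise, take a centre $q$ with $c(v,q)\le4t$. Then $B(v,t)\subseteq B(q,5t)$ and $B(q,25t)\subseteq B(v,29t)$. The claim follows from (1) with $\rho=5t$ and from $x_{vi}\le y_i$.

Taking $t$ large gives $|I|\ge r$. Integrating gives

$$\Lambda_I(v,\tau)\le58\int_0^\tau\big(r-x_v(B(v,t))\big)\,dt=58\sum_i\min\{\tau,c(v,i)\}\,x_{vi}.\qquad\square$$

Let $\Gamma$ be the sum of the radii of all rings.

**Lemma 2.** *Step 2 can be carried out with edges of total length at most $16Z+4R$. Moreover, $\Gamma\le16Z+20R$.*

*Proof.* Since $h_{i_0}\le R$, some centre lies within distance $4R$ of $i_0$. If all facilities in a zone lie within distance $\rho$ of its centre, then its ring radii sum to at most $4\rho$. When there is only one centre, we can take $\rho=5R$, and both claims follow.

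Otherwise, contract each ball $B(q,h_q)$ to a terminal. A cut separating two terminals has a side that contains one of these balls and avoids $i_0$. Its $z$-value is therefore at least $1/2$. Apply (A) to $2z$ and double the tree. This gives a closed walk of length at most $8Z$ through all terminals.

The balls of distinct centres $q,q'$ are at distance at least $c(q,q')/2$. Hence the walk yields a tour of length at most $16Z$ through the centres. The tour edge leaving $q$ has length at least $L_q$, so $\Gamma\le\sum_qL_q\le16Z$. □

The next lemma cuts one tree into separate pieces for the rings.

**Lemma 3.** *Let $J$ be a set of facilities contained in a tree of length $\ell$. For each ring one can find a closed walk through its centre and its members in $J$, such that these walks have total length at most $32\ell+2\Gamma$.*

*Proof.* Order $J$ along a traversal of the tree of length $2\ell$. For a ring of radius $\rho$, start at the centre, visit the ring's members of $J$ in this order, and return. Over all rings, the first and last edges cost at most $2\Gamma$.

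Let $i,i'$ be consecutive members of $J$ in the ring, and let $\ell'$ be the length of the traversal between them. Then $c(i,i')\le\min\{\ell',2\rho\}\le8\min\{\ell',\rho/4\}$. Charge this edge to the interval of the traversal that starts at $i$ and has length $\min\{\ell',\rho/4\}$. Intervals of the same ring do not overlap.

Suppose that intervals of two different rings overlap, and that these rings have radii $\rho\ge\rho'>0$. Their starting vertices are then within distance $\rho/4$ of each other. Let $q$ be the centre of the first ring. Points of its zone are at distance at least $L_q/2>\rho$ from all other zones, so both rings belong to $q$. If $\rho'\le\rho/4$, the two rings are at distance more than $\rho/2-\rho/4$, a contradiction. Hence $\rho'=\rho/2$.

Each part of the traversal is thus charged by at most two rings. The charged edges have total length at most $8\cdot2\cdot2\ell$. □

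**Lemma 4.** *Step 6 can be carried out in polynomial time so that its opening cost plus $\mu$ times the length of its edges is at most*
$$\tfrac83\sum_{i\text{ small}}f'_iy_i+\mu\,(272Z+127R).$$

*Proof.* The distribution in (B) contains each facility $i$ with probability at least $y_i$. Represent its trees by consecutive subintervals of $[0,1)$. For each $i$, select the leftmost part of measure $y_i$ from the intervals whose trees contain $i$. This defines a random set $J$ of facilities, contained in the random tree, with $\Pr[i\in J]=y_i$. There are polynomially many outcomes.

For a block $A$, concatenate the walks that Lemma 3 gives for its rings. Let $W_A$ be $f'(J\cap A)$ plus $\mu$ times the length of this closed walk. Then

$$\sum_AE[W_A]\le\sum_{i\text{ small}}f'_iy_i+\mu\,(64Z+2\Gamma).\tag{2}$$

Fix $A$, and put $m=y(A)\ge1/2$. We must open $\lceil m\rceil\le2m$ of its facilities. Until this is achieved, fewer than $m$ of them are open. Each has $y_i<1/4$, so the unopened ones have $y$-value at least $3m/4$. Some outcome therefore contains $p\ge1$ unopened facilities of $A$ and satisfies

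$$W_A/p\le\frac{4E[W_A]}{3m}.$$

If we still need at least $p$ facilities, we open all $p$, buy the walk, and repeat.

If we need only $p'<p$, we take a short segment, as in algorithms for $k$-MST [23]. Shortcut the walk to a cycle on the $p$ facilities. By averaging, some $p'$ consecutive facilities and the path through them cost at most $(p'/p)W_A$. We buy these and add an edge to the centre. This edge is no longer than the radius of the outermost ring of $A$.

The block thus costs at most $\frac83E[W_A]$ plus $\mu$ times that radius. By (2), the coefficient of $\mu$ in the total is at most $\frac{512}3Z+\frac{19}3\Gamma$. Lemma 2 completes the proof. □

**Theorem 5.** *Algorithm 1 is a deterministic 427-approximation algorithm for fault-tolerant ConFL with penalties.*

*Proof.* Step 3 pays at most $4\sum_{i\text{ large}}f'_iy_i$ for facilities and buys edges of length at most $8Z$. With Lemmas 2 and 4,

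$$f'(I)+\mu\,c(S)\le4\sum_if'_iy_i+\mu\,(296Z+131R).$$

By Lemma 1, the total cost is at most 296 times the LP value plus $131\mu R$. □

## 3 Approximating survivable buy-at-bulk ConFL

We first replace the cable costs by a concave function in the standard way. Let $\psi(0)=0$ and $\psi(x)=\min_k\sigma_k(1+x/u_k)$ for $x>0$. This function is nondecreasing and concave, hence subadditive. A load $x$ can be covered by copies of one cable type at cost at most $\psi(x)$ per unit length. Conversely, $\psi(u_k)\le2\sigma_k$, so any cables covering $x$ cost at least $\psi(x)/2$.

Let $b$ range over $1,2,4,\dots,b_{\max}$, where $b_{\max}$ is the first power of two that is at least the total demand. Let $g$ interpolate $\psi$ linearly between 0 and these break-points, and keep $g$ constant after $b_{\max}$. Then

$$g(x)=\sum_b\lambda_b\min\{x,b\}\qquad\text{with all }\lambda_b\ge0,$$

and $g(x)\le\psi(x)\le2g(x)$ for integers $0\le x\le b_{\max}$. The *$g$-cost* of a routing with edge loads $x_e$ is $\sum_ec_eg(x_e)$. We can install cables for a solution at twice its $g$-cost or less, and every installation costs at least half its $g$-cost.

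Next, we construct the colouring. It is not enough that most colours occur near each vertex. A vertex may have $r-1$ points very close to it and its $r$-th point far away, and then only a constant number of colours may be missing nearby. We therefore control the number of missing points at every scale.

**Lemma 6.** *Every $P\subseteq V$ with $|P|\ge r$ can be partitioned in polynomial time into groups of at most $r$ points with the following property. For all $v\in V$ and $t\ge0$, some group $U$ satisfies $\Delta_U(v,49t)\le2\Delta_P(v,t)$.*

*Proof.* Let $h_v$ be the least radius with $|P\cap B(v,h_v)|\ge r/2$, and compute the clustering of Section 2. For a centre $q$, let $U_q$ consist of the $r$ points of $P$ in its zone that are nearest to $q$, or of all of them if there are fewer. Its *shortage* is $m_q=r-|U_q|\le r/2$. For $\rho\le L_q/4$ we have

$$\Delta_{U_q}(q,\rho)=\Delta_P(q,\rho)\ge m_q.\tag{3}$$

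If there are several centres, scan them by nondecreasing $L_q$. Pair $q$ with $n(q)$ if both are still unpaired. In each pair, fill the group with the smaller shortage up to exactly $r$ points, taking points from the other group and breaking ties arbitrarily. This is possible because both groups have at least $r/2$ points. Points of $P$ that belong to no $U_q$ become singleton groups.

We claim that for each centre $q$ and each $\rho\ge0$, some group $U$ satisfies $\Delta_U(q,9\rho)\le2\Delta_P(q,\rho)$. The group $U_q$ loses at most $m_q$ points, so (3) proves this for $\rho\le L_q/4$.

Let $\rho>L_q/4$. After $q$ has been scanned, $q$ or $n(q)$ belongs to a pair whose centres are at distance at most $L_q$. Both zones of this pair have radius at most $L_q/4$, so they lie in $B(q,9L_q/4)$. The filled group $U$ of the pair therefore has $\Delta_U(q,9\rho)=0$.

Finally, consider any $v$. If $t<h_v$, then $2\Delta_P(v,t)>r$ and any group will do. Otherwise, apply the claim with $\rho=5t$ to a centre within distance $4t$ of $v$. □

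**Theorem 7.** *Given $I\subseteq V$ with $|I|\ge r$, one can partition $V$ in polynomial time into classes $V_1,\dots,V_r$, each meeting $I$, such that*

$$\sum_{a=1}^r\min\{\tau,\;c(v,P\cap V_a)\}\le98\,\Lambda_P(v,\tau)$$

*for both $P=V$ and $P=I$, all $v\in V$ and all $\tau\in[0,\infty]$.*

*Proof.* Apply Lemma 6 to $V$ and to $I$. Extend the second partition to $V$ by singletons. Form a bipartite multigraph whose two sides are the groups of the two partitions. Each vertex of $V$ becomes an edge between its two groups.

This multigraph has maximum degree at most $r$. By König's theorem it has a proper edge colouring with $r$ colours, which can be found in polynomial time. We obtain a colouring of $V$ in which no group of either partition repeats a colour.

By Lemma 6, at most $2\Delta_P(v,t/49)$ colours are missing from $P\cap B(v,t)$. For large $t$, none is missing. The left-hand side of the claim is the integral of the number of missing colours over $t\in[0,\tau]$, so it is at most $98\Lambda_P(v,\tau)$. □

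Within a colour class we use the following result of Goel and Post.

**Theorem 8** ([9, Theorem 4.4 of the arXiv version]). *Given a graph with edge lengths, a sink and integer demands, one can find in polynomial time a single tree routing all demands to the sink with the following property. For every nondecreasing concave function $\varphi$ with $\varphi(0)=0$, its cost $\sum_ec_e\varphi(x_e)$ is at most 56 times the optimum for $\varphi$.*

Let $s_v=\Lambda_V(v,\infty)$, which is the total length of the $r-1$ shortest edges at $v$. If $r\ge2$, let $s^+_v$ be the total length of the $r$ shortest edges at $v$. If $r=1$, let $s_v^+=0$. Step 1 below is the construction of [5].

**Algorithm 2**

---

1. *Sample.* For each break-point $b$, mark each client $j$ independently with probability $\min\{1,d_j/b\}$. Let $D_b$ be the marked set. Compute a minimum spanning tree on $D_b$ and root it.
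   - For $j\in D_b$, put $w_{jb}=\lambda_bb$. Let $\tau_{jb}$ be the length of its parent edge, or $\infty$ at the root.
   - For $j\notin D_b$, put $w_{jb}=\lambda_bd_j$ and $\tau_{jb}=c(j,D_b)$.
2. *Open facilities.* Run Algorithm 1 on the requests $(j,w_{jb},\tau_{jb})$, with $f'_i=f_i+Ms_i^+$ and $\mu=rM$. Let $(I,S)$ be its output. Open $I$.
3. *Colour.* Compute $V_1,\dots,V_r$ by Theorem 7, and put $I_a=I\cap V_a$. Let $\pi_a(v)$ be a vertex of $V_a$ nearest to $v$, with $\pi_a(v)=v$ for $v\in V_a$.
4. *Access network.* For each colour $a$, send $d_j$ units from each client $j$ directly to $\pi_a(j)$. Route them onwards by applying Theorem 8 to $G[V_a]$, with $I_a$ contracted to the sink. Install cables for the resulting loads.
5. *Core.* If $r=1$, use $S$. Otherwise, shortcut $S$ to a tour on $I$. Apply Theorem 7 with $r+1$ colours and with $V$ in place of $I$. This gives classes $V'_a$ and nearest-vertex maps $\pi'_a$ as in Step 3. For each of these colours, buy the image of the tour under $\pi'_a$ and join every $i\in I$ to $\pi'_a(i)$.

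---

The solution is feasible. Apart from $j$ itself, the $a$-th path of client $j$ lies in $V_a$, and it ends in $I_a$. Its $r$ paths are therefore disjoint and end at distinct facilities.

For the core, let $r\ge2$ and let $i,i'\in I$ be distinct. Each of the $r+1$ colours gives an $i$–$i'$ path whose interior lies in $V'_a$. Such a path can be the single edge $ii'$ only if $i$ or $i'$ has colour $a$. After discarding at most one duplicate, we have $r$ internally disjoint paths.

Denote the opening, cable and core costs of the algorithm by $O,C,T$, and those of an optimal solution by $O^*,C^*,T^*$. Let $I^*$ and $H^*$ be the facilities and the core of that solution. Let $x_e^*$ be its access loads and $\hat C\le2C^*$ its $g$-cost. From now on, $\Psi$ refers to the requests of Step 2.

**Lemma 9.** *The cable cost satisfies*

$$C\le196\Big[\sum_jg(d_j)s_j+112\Big(\Psi(I)+\sum_{j,b}w_{jb}s_j\Big)\Big].$$

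*Proof.* Fix a colour $a$ and a break-point $b$. We construct a routing inside $V_a$ for the cost function $\min\{x,b\}$.

Give each client $j$ a pointer. If $\tau_{jb}<c(j,I_a)$, it points to the parent of $j$ when $j$ is marked, and to a nearest marked client when $j$ is unmarked. Otherwise it points to a nearest facility of $I_a$, where the route stops. The pointer has length $\min\{\tau_{jb},c(j,I_a)\}$. Following pointers takes every client to $I_a$. The pointer of an unmarked client carries only that client's demand, and the pointer of a marked client costs at most $b$ per unit length.

Apply $\pi_a$ to these routes. For any $v,v'$,

$$c(\pi_a(v),\pi_a(v'))\le c(v,V_a)+c(v,v')+c(v',V_a)\le2c(v,v')+2c(v,V_a).$$

By subadditivity, $\lambda_b$ times the optimum for $\min\{x,b\}$ in the instance of Step 4 is at most

$$2\sum_jw_{jb}\big(\min\{\tau_{jb},c(j,I_a)\}+c(j,V_a)\big).$$

The tree of Theorem 8 is within a factor 56 of the optimum for all $b$ at once. Sum over $b$ and $a$, and apply Theorem 7 to both $I$ and $V$. The $r$ forests have total $g$-cost at most $98\cdot112\,(\Psi(I)+\sum_{j,b}w_{jb}s_j)$.

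By subadditivity and Theorem 7, the direct edges from $j$ to $\pi_a(j)$ add at most $98\sum_jg(d_j)s_j$. Installing cables loses a factor 2. □

**Lemma 10.** *The opening and core costs satisfy $O+T\le294\,(f'(I)+\mu\,c(S))$.*

*Proof.* This is clear for $r=1$. Otherwise, the tour has length at most $2c(S)$. The edges bought for colour $a$ have length at most $2c(S)+3\sum_{i\in I}c(i,V'_a)$. With $r+1$ colours, Theorem 7 gives $\sum_ac(i,V'_a)\le98s_i^+$. Hence $T\le2(r+1)M\,c(S)+294M\sum_{i\in I}s_i^+$. □

It remains to compare these upper bounds with the optimal solution.

**Lemma 11.** *We have $\sum_jg(d_j)s_j\le2\hat C$, $\;E[\sum_{j,b}w_{jb}s_j]\le4\hat C$, and $M\sum_{i\in I^*}s_i^+\le2T^*$.*

*Proof.* In the optimal solution, at least $r-1$ distinct edges at client $j$ have load at least $d_j$. Each edge has two ends, which gives the first bound. The second follows because $E[w_{jb}]\le2\lambda_b\min\{d_j,b\}$. For $r\ge2$ we have $|I^*|\ge2$, so every facility of $I^*$ has degree at least $r$ in $H^*$. This gives the third bound. □

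The next lemma is the main lower bound. Its left-hand side has $r$ terms for each point, yet its constant does not depend on $r$.

**Lemma 12.** *Let $X\subseteq V$, and root a minimum spanning tree on $X$. Let $\tau_p$ be the length of the parent edge of $p$, with $\tau_p=\infty$ at the root. Suppose that $N\subseteq E$ contains, for every $p\in X$, $r$ edge-disjoint paths from $p$ to distinct vertices of $I^*$. Then*

$$\sum_{p\in X}\Lambda_{I^*}(p,\tau_p)\le138\,c(N).$$

*Proof.* Every set $Y\subseteq V$ that meets $X$ satisfies

$$|N\cap\delta(Y)|\ge r-|I^*\cap Y|.\tag{4}$$

The tree path between distinct $p,p'\in X$ contains the parent edge of one of them. As the tree is minimum,

$$c(p,p')\ge\min\{\tau_p,\tau_{p'}\}.\tag{5}$$

Let $h_p$ be the least radius with $|I^*\cap B(p,h_p)|\ge r/2$. We split the integral $\Lambda_{I^*}(p,\tau_p)$ at $t=15h_p$.

*Small radii.* The ranges $t\le15h_p$ contribute at most $15r\sum_p\min\{\tau_p,h_p\}$. We bound this sum by running Kruskal's algorithm in continuous time. Initially, each point of $X$ is an *active* cluster. At time $t$ we do the following.

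- Insert the tree edges of length $t$ one at a time. A merged cluster is active only if both parts were active. *Keep* the inserted edge if at least one part was active.
- Then *stop* every active cluster $A$ whose neighbourhood $\{v:c(v,A)\le t/2\}$ contains at least $r/2$ vertices of $I^*$. A stopped cluster becomes inactive.

Let $\Theta$ be the integral over time of the number of active clusters. Distinct clusters at time $t$ are at distance more than $t$, so their neighbourhoods are disjoint. By (4), at least $r/2$ edges of $N$ leave the neighbourhood of each active cluster.

Consider an edge $e=vv'$, and put $\alpha=c(v,X)$ and $\beta=c(v',X)$. Note that $|\alpha-\beta|\le c_e$. From time $\alpha+\beta+c_e$ on, both ends lie in the same neighbourhood. The vertex $v$ lies in no neighbourhood before time $2\alpha$, and $v'$ lies in none before time $2\beta$. Summed over its two ends, $e$ therefore leaves neighbourhoods for a total time of at most

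$$(\beta-\alpha+c_e)+(\alpha-\beta+c_e)=2c_e .$$

It follows that $\Theta\le4c(N)/r$.

Each kept edge and each stop reduces the number of active clusters by one, and eventually none remains. Thus $\Theta$ equals the total length of the kept edges plus the sum of the stopping times. Each component $A$ of the final forest of kept edges contains exactly one stopped cluster. Let $t_A$ be its stopping time and $c(A)$ the length of the component.

Every $p\in A$ has $h_p\le c(A)+t_A/2$. Moreover, $A$ is a subtree of the rooted spanning tree, so all its vertices but one have their parent edge in $A$. Hence $\sum_{p\in A}\min\{\tau_p,h_p\}\le2c(A)+t_A$. Summing over the components gives at most $2\Theta\le8c(N)/r$. The small radii therefore contribute at most $120\,c(N)$.

*Large radii.* Substitute $t=3\rho$. Call a pair $(p,\rho)$ *relevant* if

$$\rho>5h_p,\qquad3\rho<\tau_p,\qquad\Delta_{I^*}(p,3\rho)>0 .$$

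By (4), $\Delta_{I^*}(p,3\rho)\le|N\cap\delta(B(p,\rho))|$. Fix an edge $e=vv'$ and an order of its ends. Consider the relevant pairs with $v\in B(p,\rho)$ and $v'\notin B(p,\rho)$. We show that their values of $\rho$, summed over $p$, have measure at most $3c_e$.

Take two such pairs $(p,\rho)$ and $(p',\rho')$ with $p\ne p'$ and $\rho'\le\rho$. Both balls contain $v$, so $c(p,p')\le2\rho$. Hence $B(p,h_p)$ and $B(p',h_{p'})$ both lie in $B(p,3\rho)$. Each of these two balls contains at least $r/2$ vertices of $I^*$, while $B(p,3\rho)$ contains fewer than $r$. So the two balls intersect. Together with (5), this gives

$$3\rho'<c(p,p')\le(\rho+\rho')/5 .$$

It follows that $\rho'<\rho/14$, and that $c(p,v)\le(\rho+\rho')/5+\rho'<\rho/2$. Since $v'\notin B(p,\rho)$, we obtain $\rho<2c_e$.

In particular, each value of $\rho$ occurs with at most one $p$, so the pairs with $\rho<2c_e$ have measure at most $2c_e$. All pairs with $\rho\ge2c_e$ have the same point $p$. They satisfy $c(p,v)\le\rho<c(p,v')$, so their measure is at most $c_e$.

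There are two orders for each edge, and $dt=3\,d\rho$. The large radii thus contribute at most $18\,c(N)$. □

**Lemma 13.** *The expected optimum of the instance in Step 2 is at most $O^*+4T^*+276\hat C$.*

*Proof.* Open $I^*$. By Lemma 11, $f'(I^*)\le O^*+2T^*$. Put the value $1/r$ on every edge of $H^*$. By (A), there is a tree containing $I^*$ of length at most $2c(H^*)/r$. At price $\mu=rM$ it costs at most $2T^*$.

To bound $E[\Psi(I^*)]$, fix $b$. Let $N_b$ be the union of the optimal access paths of the marked clients. An edge $e$ belongs to $N_b$ with probability at most $\min\{1,x_e^*/b\}$. By Lemma 12, the expected contribution of the marked clients is at most

$$138\,\lambda_b\,b\,E[c(N_b)]\le138\,\lambda_b\sum_ec_e\min\{x_e^*,b\}.$$

A client $j$ can be unmarked only if $d_j<b$. For such a client, put $\xi_j=\Lambda_{I^*}(j,\,c(j,D_b\setminus\{j\}))$. This variable is independent of whether $j$ is marked. The expected contribution of $j$ as an unmarked client is therefore at most

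$$\lambda_bd_j\,E[\xi_j]=\lambda_b\,b\,E[\mathbf 1_{j\in D_b}\,\xi_j].$$

When $j$ is marked, $c(j,D_b\setminus\{j\})\le\tau_{jb}$. Hence this quantity is at most the expected contribution of $j$ as a marked client. Summing over $j$ and $b$ gives $E[\Psi(I^*)]\le276\hat C$. □

**Theorem 14.** *Algorithm 2 is a randomized polynomial-time algorithm for survivable buy-at-bulk ConFL in complete metric graphs with a common requirement $r$. Its expected cost is at most an absolute constant times the optimum, for every $r$, every set of cable types and every $M\ge0$.*

*Proof.* The number of break-points is polynomial in the input size, so all steps take polynomial time. Let $\mathrm{OPT}=O^*+C^*+T^*$, and let $\Phi=f'(I)+\mu\,c(S)+\Psi(I)$. By Theorem 5, Lemma 13 and $\hat C\le2C^*$,

$$E[\Phi]\le427\cdot552\cdot\mathrm{OPT}.$$

Lemmas 9–11 now give

$$E[O+C+T]\le196\cdot112\cdot E[\Phi]+196\cdot450\cdot\hat C\le10^{10}\cdot\mathrm{OPT}.\qquad\square$$

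Lemmas 11–13 use only that the paths of the optimal solution are edge-disjoint and that each client's paths end at distinct facilities. The guarantee therefore also holds against the cheapest network with this weaker protection. Thus, in complete metric graphs, separating the access network into $r$ vertex-disjoint forests loses only a constant factor against any design with $r$ edge-disjoint paths.
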